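# Stability of stochastic collocation in Banach spaces, with an application to Neural Field Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic collocation interpolates a parametric solution at Gauss nodes. In a Hilbert space this step is stable for every probability density, by the Erdős–Turán theorem, but errors for neural fields are measured in a supremum norm. We study what remains of the theorem in a Banach space. For one parameter, any density with finite moments, and any space, the norm of the interpolation operator from the weighted nodal $\ell^2$ norm to $L^2_\rho$ is at most the Lebesgue constant of the Chebyshev nodes. This is the best universal bound for each number of nodes. For a product density that has an exponential moment and lies in $L^r$, $r>1$, the operators are uniformly bounded on nodal $\ell^p$, $p>2$, exactly when the space is UMD. At either endpoint, $r=1$ or $p=2$, boundedness for all such densities characterises Hilbert spaces up to isomorphism. We deduce error bounds for linear and nonlinear neural fields whose data depend continuously on bounded parameters. For every density there are continuous data on which the scheme diverges. It converges if the density is in $L^r$, $r>1$, the data are Hölder continuous in space, and the spatial projectors converge in a Hölder norm.

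## 1. Introduction

Models of cortical activity contain inputs that cannot be measured precisely, so their predictions must come with an estimate of how they respond to those inputs. For *neural fields* [2, 25] this leads to the parametric problem

$$
\begin{aligned}
&\partial_t u(x,t,y)=-u(x,t,y)+g(x,t,y)+\int_D w(x,x',y)f(u(x',t,y),y)\,dx',\\
&u(x,0,y)=v(x,y),
\end{aligned}
\tag{1.1}
$$

posed on a cortex $D$ and a time interval $J$. The kernel $w$, firing rate $f$, forcing $g$ and initial state $v$ depend on a random vector $y\in\Gamma\subseteq\mathbb R^m$ with density $\rho$.

Avitabile, Cavallini, Dubinkina and Lord [5] approximate (1.1) by pairing a generic spatial projector [4] with the stochastic collocation method of Babuška, Nobile and Tempone [6]. They give exponential rates for linear fields with analytic data. An unusual feature of their work is the norm: for the phase space $C(D)$, they measure the error in $L^2_\rho(\Gamma,C(J,C(D)))$. The maximum over the cortex is thus taken *before* averaging over $y$, which is what one needs to estimate quantities such as peak activity.

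This choice raises a basic question. Let $I_q$ be interpolation at the Gauss nodes $y_k$ of $\rho$, and let $\lambda_k$ be the Gauss weights. The stability of stochastic collocation rests on the identity

$$
\int_\Gamma\|I_q\psi(y)\|^2\rho(y)\,dy=\sum_k\lambda_k\|\psi(y_k)\|^2,
\tag{1.2}
$$

which goes back to Erdős and Turán [10]. It asks for no regularity of $\rho$, but it needs an inner product. *How unstable can stochastic collocation be in a Banach space, and in which spaces is it stable for general densities?*

The closest results concern classical weights. König and Nielsen [15] for Jacobi weights, and König [14] for the Gaussian weight, proved that (1.2) survives as an upper bound, with a constant independent of $q$, precisely in UMD spaces. Their proofs use pointwise bounds on the orthogonal polynomials and asymptotics for their zeros. Recent scalar error estimates in weighted $L^p$ spaces likewise assume regularly spaced nodes [3]. Such information is unavailable for a density that may be irregular or vanish on arbitrary sets. In that generality the only earlier bound we know is the factor $\sqrt{q+1}$ per parameter given by the Cauchy–Schwarz inequality.

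We answer the question in three parts. Firstly, for each parameter the loss in (1.2) never exceeds the Lebesgue constant of $q+1$ Chebyshev nodes, which is at most $1+\frac2\pi\log(q+1)$, whatever the density and the space. This constant is optimal for every $q$ (Theorem 5.1). In particular, the Lebesgue function of the Gauss nodes of an arbitrary density has $L^2_\rho$ norm $O(\log q)$.

Secondly, suppose that $\rho$ has an exponential moment and belongs to $L^r$ for some $r>1$. Then the operators $I_q$ are uniformly bounded on bounded functions, and even on nodal $\ell^p$ for any $p>2$, if and only if the space is UMD (Theorem 5.5). No positivity or smoothness of $\rho$ is needed.

Thirdly, both strict inequalities are necessary. If we ask for stability for all densities at $r=1$, or at $p=2$, only the isomorphic copies of Hilbert spaces remain (Theorem 5.9).

For (1.1) with compact $\Gamma$, these results give total error bounds that need neither analytic data nor a linear firing rate (Theorem 6.1). They also show that regularity in $x$ can decide whether interpolation in $y$ converges (Theorem 6.2).

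Several ideas are borrowed. The first result recognises the Lebesgue function as a triangular truncation [17], which we expand in the manner of Mathias [20]. The second uses a recursive stopping argument, as in sparse domination [18], with (1.2) replacing all bounds on orthogonal polynomials. Its converse extracts a discrete Hilbert transform, as in [15], this time from the universality theorem of Eichinger, Lukić and Simanek [9]. The third uses Kwapień's theorem [16] and a Cantor configuration familiar from the two-weight Hilbert transform [19].

Sections 2 and 3 collect notation, hypotheses and the results we quote. Section 4 introduces the scheme and its stability constants, which we analyse in Section 5. Section 6 treats neural fields, and Section 7 concludes. Two technical proofs are deferred to the appendices.

## 2. Notation

Banach spaces are real, and $\mathbb A\hookrightarrow\mathbb B$ denotes a continuous embedding. We write $BL(\mathbb A,\mathbb B)$ for bounded linear operators, $L^2_\rho(\Gamma,\mathbb B)$ for the Bochner space with measure $\rho\,dy$, and $C^\alpha$, $0<\alpha\le1$, for Hölder spaces. For $E\subset\mathbb R$ we denote by $|E|$ its Lebesgue measure and set $\rho(E)=\int_E\rho$. We put $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$. The symbol $\mathbb E_e$ is the average over signs $e\in\{-1,1\}^M$. Constants $C$ may change from line to line, and never depend on the discretisation parameters $n$ and $q$.

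## 3. Hypotheses and known results

The stability analysis uses only the first of the following hypotheses.

**Hypothesis 3.1 (Random parameters).** The set $\Gamma=\Gamma_1\times\dots\times\Gamma_m$ is a product of closed, possibly unbounded intervals, and $\rho=\prod_i\rho_i$. Each $\rho_i$ is a probability density on $\Gamma_i$ with $\int e^{\eta|s|}\rho_i(s)\,ds<\infty$ for some $\eta>0$.

For the neural field we let $D\subset\mathbb R^d$ be the closure of a nonempty bounded open set, and we put $J=[0,T]$, $\mathbb X=C(D)$ and $\mathbb V=C(J,\mathbb X)$.

**Hypothesis 3.2 (Continuous random data).** The set $\Gamma$ is compact, $w\in C(\Gamma,C(D,L^1(D)))$, $g\in C(\Gamma,\mathbb V)$, and $v\in C(\Gamma,\mathbb X)$. The function $f\colon\mathbb R\times\Gamma\to\mathbb R$ is continuous, and Lipschitz in its first argument uniformly in $y$.

**Hypothesis 3.3 (Spatial Hölder regularity).** There is $\alpha\in(0,1]$ such that, for all $x,z\in D$, $t\in J$ and $y\in\Gamma$,

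$$
|v(x,y)-v(z,y)|+|g(x,t,y)-g(z,t,y)|+\int_D|w(x,x',y)-w(z,x',y)|\,dx'\le C|x-z|^\alpha .
$$

Hypothesis 3.2 covers linear and sigmoidal firing rates. Let $W(y)$ be the integral operator with kernel $w$, and $F$ the superposition operator of $f$. Then (1.1) is the globally Lipschitz equation $u'=-u+WF(u)+g$ on $\mathbb X$. It has a unique solution, and $u\in C(\Gamma,\mathbb V)$ by Grönwall's inequality.

We quote three results.

**Theorem 3.4 (UMD spaces [7, 8, 12, 22]).** *A Banach space $\mathbb B$ is UMD if and only if the Hilbert transform $\mathcal H\varphi(y)=\mathrm{p.v.}\int\varphi(t)(y-t)^{-1}dt$ is bounded on $L^s(\mathbb R,\mathbb B)$ for one, equivalently all, $s\in(1,\infty)$. In that case the maximal truncated Hilbert transform maps $L^1(\mathbb R,\mathbb B)$ boundedly into weak $L^1$. Moreover $\mathbb B$ is then reflexive, and closed subspaces of $\mathbb B$-valued $L^s$ spaces, $1<s<\infty$, are UMD.*

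**Theorem 3.5 (Kwapień [16]).** *If $\mathbb E_e\|\sum_ie_ib_i\|^2$ and $\sum_i\|b_i\|^2$ are comparable, uniformly over finite families in $\mathbb B$, then $\mathbb B$ is isomorphic to a Hilbert space.*

**Theorem 3.6 (Bulk universality [9, Theorem 1.2 and Corollary 1.3]).** *Let $\rho$ be a density on $\mathbb R$ with determinate moment problem and orthonormal polynomials $p_j$. Put $\mathcal K_N(y,z)=\sum_{j<N}p_j(y)p_j(z)$. For $\rho$-almost every $\xi$ the following holds, with $\Delta_N=1/(\rho(\xi)\mathcal K_N(\xi,\xi))$ and with the zeros of $p_N$ labelled $\dots<\xi_0<\xi\le\xi_1<\dots$. As $N\to\infty$,*

$$
\frac{\mathcal K_N(\xi+\Delta_Ns,\xi+\Delta_Nt)}{\mathcal K_N(\xi,\xi)}\to\operatorname{sinc}(s-t),
\qquad
\frac{\xi_{j+1}-\xi_j}{\Delta_N}\to1,
$$

*locally uniformly in $s,t\in\mathbb R$, and for each $j\in\mathbb Z$.*

An exponential moment implies determinacy. Determinacy and the absence of atoms give $\mathcal K_N(\xi,\xi)\to\infty$ [1], hence $\Delta_N\to0$.

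## 4. The scheme and its stability constants

### 4.1. Stochastic collocation and spatial projection

Let $m=1$ and $N=q+1$. The Gauss nodes $y_1<\dots<y_N$ are the zeros of the monic orthogonal polynomial $\omega$ of degree $N$, and

$$
l_k(y)=\frac{\omega(y)}{\omega'(y_k)(y-y_k)},\qquad
\lambda_k=\int l_k\,\rho,\qquad
I_q\psi=\sum_k\psi(y_k)\,l_k .
$$

The Gauss rule is exact up to degree $2N-1$, and

$$
\int l_jl_k\,\rho=\lambda_k\delta_{jk},
\qquad
\lambda_k\le\rho([y_{k-1},y_{k+1}])\quad\text{for }1<k<N .
\tag{4.1}
$$

The inequality follows from the Chebyshev–Markov–Stieltjes separation theorem [23, Sections 3.4 and 3.41]. For $m>1$ and $q=(q_1,\dots,q_m)$, the nodes, weights and interpolation operator are tensor products.

Given finite-rank projectors $P_n\in BL(\mathbb X,\mathbb X)$, the scheme of [5] is

$$
u_n'=-u_n+P_nWF(u_n)+P_ng,\qquad u_n(0)=P_nv,\qquad u_{n,q}=I_qu_n .
$$

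### 4.2. Stability constants

**Definition 4.1.** Let $\mathbb A\hookrightarrow\mathbb B$ and $p\in[2,\infty]$. We denote by $S_{q,p}(\rho;\mathbb A,\mathbb B)$ the smallest $S$ such that, for all $\mathbb A$-valued $\psi$,

$$
\|I_q\psi\|_{L^2_\rho(\Gamma,\mathbb B)}\le S\,|\psi|_{q,p},
\qquad
|\psi|_{q,p}=\Big(\sum_k\lambda_k\|\psi(y_k)\|_{\mathbb A}^p\Big)^{1/p},
$$

with the maximum over the nodes if $p=\infty$. We write $S_{q,p}(\rho;\mathbb B)$ if $\mathbb A=\mathbb B$, and omit the spaces when they are fixed.

The constant is nonincreasing in $p$, and $S_{q,\infty}$ is the norm of $I_q$ on bounded continuous functions.

For $m=1$ the definition extends to any probability measure with finite moments and more than $N$ points in its support, and it is invariant under affine changes of variable. Nodes and weights depend continuously on the moments. Hence $S_{q,p}$, a supremum of continuous ratios, is lower semicontinuous under weak convergence of such measures on $[0,1]$. Smoothing the atoms of a finitely supported measure $\mu$ therefore gives

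$$
S_{q,p}(\mu)\le S^*_{q,p}:=\sup\{S_{q,p}(\rho):\rho\text{ a bounded density on }[0,1]\}.
\tag{4.2}
$$

## 5. Stability analysis

### 5.1. A sharp bound for all densities and all spaces

For $N=q+1$ define

$$
\Lambda_q=\frac1N\sum_{\ell=1}^N\frac1{\sin\frac{(2\ell-1)\pi}{2N}}
=\frac1N\sum_{\ell=1}^N\cot\frac{(2\ell-1)\pi}{4N}.
$$

The two sums agree because $\cot(\theta/2)=1/\sin\theta+\cot\theta$ and the last terms cancel in pairs. The second is the Lebesgue constant of the $N$ Chebyshev zeros on $[-1,1]$. It satisfies $\Lambda_q\le1+\frac2\pi\log N$ and $\Lambda_q=\frac2\pi\log N+O(1)$ [21]. For a multi-index we set $\Lambda_q=\prod_i\Lambda_{q_i}$.

**Theorem 5.1 (Universal stability bound).**

1. *For every product density with finite moments and every Banach space $\mathbb B$, we have $S_{q,2}(\rho;\mathbb B)\le\Lambda_q$.*
2. *If $m=1$ and $\mathbb A=\mathbb B=C(D)$, then $S^*_{q,2}=\Lambda_q$ and $S^*_{2q+1,\infty}\ge\Lambda_q$ for every $q$.*

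The lower bounds use measures with prescribed Gauss nodes. The construction is classical, see [24].

**Lemma 5.2 (Interlacing configurations).** *Let $z_0<y_1<z_1<\dots<y_N<z_N$, and put $\omega=\prod_k(y-y_k)$ and $\Omega=\prod_j(y-z_j)$. There is a probability measure $\mu=\sum_j\mu_j\delta_{z_j}$ with Gauss nodes $y_k$. For some $c>0$,*

$$
\mu_j=\frac{c}{|\omega(z_j)\Omega'(z_j)|},\qquad
\lambda_k=\frac{c}{|\omega'(y_k)\Omega(y_k)|}.
\tag{5.1}
$$

*The constant $S_{q,2}(\mu;\mathbb A,\mathbb B)$ is the norm from $\ell^2_N(\mathbb A)$ to $\ell^2_{N+1}(\mathbb B)$ of the matrix*

$$
U_{jk}=\frac{\sqrt{A_jB_k}}{z_j-y_k},\qquad
A_j=\Big|\frac{\omega(z_j)}{\Omega'(z_j)}\Big|,\qquad
B_k=\Big|\frac{\Omega(y_k)}{\omega'(y_k)}\Big|,
\tag{5.2}
$$

*and the columns of $U$ are orthonormal.*

*Proof.* Both $\omega(z_j)$ and $\Omega'(z_j)$ have sign $(-1)^{N-j}$. Define $\mu_j$ by (5.1), with $c$ normalising the total mass. If $\deg P<N$, then $\int\omega P\,d\mu=c\sum_jP(z_j)/\Omega'(z_j)$ is a multiple of an $N$th divided difference of $P$, so it vanishes. Thus $\omega$ is the orthogonal polynomial of $\mu$.

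The partial fraction expansion of $1/\Omega$ gives $\int l_k\,d\mu=-c/(\omega'(y_k)\Omega(y_k))$. Finally, $U$ differs from the matrix $\sqrt{\mu_j/\lambda_k}\,l_k(z_j)$ only in the signs of its rows and columns, and the latter has orthonormal columns by (4.1). ∎

Splitting each node in two converts a lower bound for $p=2$ into one for $p=\infty$.

**Lemma 5.3 (Doubling the nodes).** *For $\mu$ as in Lemma 5.2 and any $\mathbb A\hookrightarrow\mathbb B$, we have $S_{q,2}(\mu)\le S^*_{2q+1,\infty}$.*

*Proof.* Let $P$ be an $\mathbb A$-valued polynomial of degree at most $q$. By continuity we may assume $P(y_k)\ne0$ for all $k$. For small $\varepsilon>0$ put $\varepsilon_k=\varepsilon/(|\omega'(y_k)|\,\|P(y_k)\|_{\mathbb A})$.

The $2N$ nodes $y_k\pm\varepsilon_k$ interlace the $2N+1$ atoms $\{z_j\}\cup\{y_k\}$. Let $\tilde\mu$ be the measure given by Lemma 5.2, and $\tilde\omega=\prod_k((y-y_k)^2-\varepsilon_k^2)$. By (5.1), the masses of $\tilde\mu$ at $z_j$ and at $y_k$ are proportional to

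$$
\frac{\mu_j}{|\tilde\omega(z_j)|}\sim\frac{\mu_j}{\omega(z_j)^2},
\qquad
\frac{\lambda_k}{|\tilde\omega(y_k)|}\sim\varepsilon^{-2}\lambda_k\|P(y_k)\|^2_{\mathbb A},
\qquad\varepsilon\to0 .
$$

The sum of these numbers is asymptotic to $\varepsilon^{-2}|P|_{q,2}^2$.

The polynomial $\omega P$ has degree at most $2q+1$, so it is its own interpolant at the new nodes. Its values there have $\mathbb A$-norm $\varepsilon(1+o(1))$. It vanishes at each $y_k$, hence its norm in $L^2_{\tilde\mu}(\mathbb R,\mathbb B)$ is asymptotic to $\varepsilon\|P\|_{L^2_\mu(\mathbb R,\mathbb B)}/|P|_{q,2}$. The claim follows from (4.2). ∎

*Proof of Theorem 5.1.*

*Step 1: the upper bound.* By Fubini's theorem it suffices to treat $m=1$. Let $\operatorname{sq}\colon\mathbb Z\to\{\pm1\}$ equal $1$ on $\{0,\dots,N-1\}$ and satisfy $\operatorname{sq}(h+N)=-\operatorname{sq}(h)$. With $\vartheta_\ell=(2\ell-1)\pi/N$, its discrete Fourier expansion is

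$$
\operatorname{sq}(h)=\sum_{\ell=1}^N\gamma_\ell e^{\mathrm ih\vartheta_\ell},\qquad
\gamma_\ell=\frac1N\sum_{h=0}^{N-1}e^{-\mathrm ih\vartheta_\ell}=\frac2{N(1-e^{-\mathrm i\vartheta_\ell})},\qquad
\sum_\ell|\gamma_\ell|=\Lambda_q .
$$

Suppose $y$ is not a node and exceeds exactly $j$ nodes. Since $-N\le j-k\le N-1$, we have $\operatorname{sign}(y-y_k)=\operatorname{sq}(j-k)$. Put $a_k=\|\psi(y_k)\|\operatorname{sign}\omega'(y_k)$. Then

$$
\|I_q\psi(y)\|\le\sum_k|a_kl_k(y)|
=\Big|\sum_k\operatorname{sq}(j-k)\,a_kl_k(y)\Big|
\le\sum_\ell|\gamma_\ell|\,\Big|\sum_ke^{-\mathrm ik\vartheta_\ell}a_kl_k(y)\Big| .
$$

The last expression no longer involves $j$. By (4.1), each inner sum has $L^2_\rho$ norm $|\psi|_{q,2}$. This proves part 1.

*Step 2: sharpness.* Let $\theta_k=(k-\frac34)\pi/N$ and $\theta_j'=\theta_j+\pi/(2N)$ for $1\le j,k\le N$. In Lemma 5.2 take $y_k=-\cot\theta_k$ and $z_j=-\cot\theta_j'$, and let $z_0\to-\infty$. For $j\ge1$, formula (5.2) gives

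$$
U_{jk}^2\to\prod_{i\ne k}\Big|\frac{z_j-y_i}{y_k-y_i}\Big|\;\prod_{i\ne j}\Big|\frac{y_k-z_i}{z_j-z_i}\Big|,
$$

where $i$ ranges over $\{1,\dots,N\}$. We use the identities

$$
\cot a-\cot b=\frac{\sin(b-a)}{\sin a\sin b},\qquad
\prod_{i=1}^N|\sin(t-\theta_i)|=2^{1-N}|\sin N(t-\theta_1)| .
$$

They show that the two products equal $(\sin\theta_k/\sin\theta_j')^{\pm(N-1)}/(N|\sin(\theta'_j-\theta_k)|)$, with opposite signs in the exponent. Therefore

$$
|U_{jk}|\to\frac1{N\big|\sin\frac{(2(j-k)+1)\pi}{2N}\big|},
\qquad
\sum_k|U_{jk}|\to\Lambda_q\quad\text{for }1\le j\le N .
$$

Disjointly supported bumps span isometric copies of $\ell^\infty_{2^N}$ in $C(D)$, and $\ell^\infty_{2^N}$ contains $\ell^1_N$ isometrically. Apply $U$ to the vector whose entries are the unit vectors of $\ell^1_N$. The $j$th entry of the image has norm $\sum_k|U_{jk}|$, so $\liminf S_{q,2}(\mu)\ge\Lambda_q$. Part 2 follows from part 1, (4.2) and Lemma 5.3. ∎

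**Remark 5.4 (The Lebesgue function).** Let $m=1$. The same unit vectors show that $S_{q,\infty}(\rho;C(D))$ is the $L^2_\rho$ norm of the Lebesgue function $\sum_k|l_k|$. This norm is therefore at most $1+\frac2\pi\log N$ for every density, and $\frac2\pi$ cannot be lowered in such a bound.

Erdős and Vértesi [11] proved that, for arbitrary nodes in a compact interval and large $N$, the Lebesgue function exceeds $c(\varepsilon)\log N$ outside a set of measure $\varepsilon$. Hence $S_{q,\infty}(\rho;C(D))$ has exact order $\log q$ for every compactly supported density.

### 5.2. Uniform stability and UMD spaces

We now identify the spaces in which the logarithm disappears.

**Theorem 5.5 (Erdős–Turán theorem in UMD spaces).** *Assume Hypothesis 3.1.*

1. *If $\mathbb B$ is UMD and each $\rho_i$ lies in $L^r$ for some $r>1$, then $\sup_qS_{q,p}(\rho;\mathbb B)<\infty$ for all $p\in(2,\infty]$.*
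2. *If $\sup_qS_{q,\infty}(\rho;\mathbb B)<\infty$, then $\mathbb B$ is UMD.*

To prepare for part 1, let $m=1$, fix $q\ge1$ and $\psi$, and set

$$
c_k=\frac{\psi(y_k)}{\omega'(y_k)},\qquad d\nu=\omega^2\rho\,dy,
\qquad\text{so that}\qquad
\|I_q\psi\|_{L^2_\rho}=\Big\|\sum_k\frac{c_k}{y-y_k}\Big\|_{L^2_\nu}.
$$

We identify sets of nodes with sets of indices. For such a set $K$, and $y$ not a node, define

$$
\mathcal E(K)=\Big(\sum_{k\in K}\lambda_k\|\psi(y_k)\|^2\Big)^{1/2},
\qquad
H_K(y)=\sup_{0<s<s'\le\infty}\Big\|\sum_{k\in K,\ s\le|y-y_k|<s'}\frac{c_k}{y-y_k}\Big\| .
$$

All the information we need on $\nu$ is that it has no atoms and that, by (4.1),

$$
\Big\|\sum_{k\in K}\frac{\|c_k\|}{y-y_k}\Big\|_{L^2_\nu}=\mathcal E(K).
\tag{5.3}
$$

**Lemma 5.6 (One stopping step).** *Let $\mathbb B$ be UMD, $Q$ a bounded open interval, and $K$ a set of nodes in $Q$. There are an open set $O\subset Q$ with $|O|\le|Q|/2$, and a number $h\ge0$ with $h^2\nu(Q)\le C\,\mathcal E(K)^2$, such that*

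$$
H_K\le14h+\sum_{Q'\text{ component of }O}1_{Q'}H_{K\cap Q'}
$$

*at every point of $Q$ that is not a node. The constant $C$ depends only on $\mathbb B$.*

*Proof.* Let $\sigma(K)=\sum_{k\in K}\|c_k\|$, which we may assume positive, and let

$$
\mathcal M_K(y)=\sup_{s>0}\frac1s\sum_{k\in K,\ |y-y_k|<s}\|c_k\| .
$$

*Step 1: choice of $h$ and $O$.* For all $h>0$ we have $|\{H_K+\mathcal M_K>h\}|\le C_{\mathbb B}\,\sigma(K)/h$. For $\mathcal M_K$ this is the Hardy–Littlewood inequality. For $H_K$, spread each point mass $c_k\delta_{y_k}$ over a shrinking interval. Away from the nodes, $H_K$ is at most twice the lower limit of the maximal truncated Hilbert transforms of the resulting functions, so Theorem 3.4 and Fatou's lemma apply.

Take $h=4C_{\mathbb B}\,\sigma(K)/|Q|$. Choose an open set $G$ with $|G|\le|Q|/2$ that contains this level set and all nodes, and put $O=G\cap Q$.

*Step 2: the bound on $h$.* Cut $Q$ into two intervals of equal $\nu$-measure, and split $K=K_-\cup K_+$ accordingly. On the half opposite to $K_\pm$, the numbers $y-y_k$ with $k\in K_\pm$ share one sign and have modulus at most $|Q|$. By (5.3),

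$$
\tfrac12\nu(Q)\,\sigma(K_\pm)^2/|Q|^2\le\mathcal E(K_\pm)^2 .
$$

Hence $\nu(Q)\,\sigma(K)^2/|Q|^2\le4\,\mathcal E(K)^2$.

*Step 3: the pointwise bound.* Outside $G$ we have $H_K\le h$. Let $y$ lie in a component $Q'$ of $O$. Let $z$ be a nearest point of $\mathbb R\setminus G$, and put $\tau=|y-z|$. We claim that

$$
\Big\|\sum_{k\in K,\ |y-y_k|\ge s}\frac{c_k}{y-y_k}\Big\|\le7h\qquad\text{for }s\ge\tau .
$$

The terms with $|z-y_k|<2s$ contribute at most $2\mathcal M_K(z)\le2h$. Every $k\in K$ with $|z-y_k|\ge2s$ occurs in the sum and satisfies $|y-y_k|\ge|z-y_k|/2$. Comparing with the sum at $z$, and using dyadic shells around $z$, these terms contribute at most

$$
H_K(z)+\sum_{k\in K,\ |z-y_k|\ge2s}\frac{2s\|c_k\|}{|z-y_k|^2}
\le h+\sum_{i\ge1}\frac{2s\cdot2^{i+1}sh}{4^is^2}=5h .
$$

This proves the claim.

Now split any sum in the definition of $H_K(y)$ at distance $\tau$. The outer part is a difference of two tails, so its norm is at most $14h$. The inner part involves only nodes in $(y-\tau,y+\tau)\cap Q\subset Q'$, so its norm is at most $H_{K\cap Q'}(y)$. ∎

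For the converse we need a criterion, proved in Appendix A.

**Lemma 5.7 (A test for UMD).** *Suppose that for all $M\ge2$ and $b_1,\dots,b_{M-1}$ in the unit ball of $\mathbb B$,*

$$
\frac1M\int_0^M\Big\|\sum_{j}b_j\operatorname{sinc}(s-j)\Big\|^2ds\le C,
\tag{5.4}
$$

*with $C$ independent of $M$ and of the $b_j$. Then $\mathbb B$ is UMD.*

*Proof of Theorem 5.5.* Steps 1–3 prove part 1, for which we may assume $p<\infty$. Steps 1 and 2 concern $m=1$ and $q\ge1$, the case $q=0$ being trivial.

*Step 1: iteration.* A short interval can contain a node of large weight, so we keep only nodes whose neighbours are also present. For a bounded open set $O$, let

$$
K(O)=\{k:1<k<N,\ [y_{k-1},y_{k+1}]\subset O\},
\qquad
\Phi_O=\sum_{Q\text{ component of }O}1_QH_{K(Q)} .
$$

By (4.1),

$$
\sum_{k\in K(O)}\lambda_k\le2\rho(O).
\tag{5.5}
$$

Apply Lemma 5.6 to each component $Q$ of $O$, with $K=K(Q)$. The union $O'$ of the resulting open sets satisfies $|O'|\le|O|/2$.

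Let $Q'\subset Q$ be a component of $O'$. Then $K(Q)\cap Q'$ is the disjoint union of $K(Q')$ and a set $K'$ that contains at most the first and the last node of $Q'$. Applying (5.3) to single nodes gives $\|H_{K'}\|_{L^2_\nu}^2\le2\,\mathcal E(K')^2$.

The sets $K(Q)$ are pairwise disjoint subsets of $K(O)$, and so are the sets $K'$. Summing squares over disjoint intervals, we obtain

$$
\|\Phi_O\|_{L^2_\nu}\le C\,\mathcal E(K(O))+\|\Phi_{O'}\|_{L^2_\nu}.
$$

We have $\Phi_O=0$ once $|O|$ is smaller than every gap between nodes. Starting from any $O_0$, we thus find open sets $O_j$ with

$$
\|\Phi_{O_0}\|_{L^2_\nu}\le C\sum_{j\ge0}\mathcal E(K(O_j)),\qquad|O_j|\le2^{-j}|O_0| .
\tag{5.6}
$$

*Step 2: summation.* Write $\psi=\sum_{i\ge0}\psi^{(i)}$. Here $\psi^{(0)}$ is the restriction of $\psi$ to $|y|<1$, and $\psi^{(i)}$, $i\ge1$, is its restriction to $2^{i-1}\le|y|<2^i$. Since $\sum_k\lambda_ky_k^2=\int y^2\rho$, the nodes carrying $\psi^{(i)}$ have total weight at most $C4^{-i}$.

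Apply the preceding construction to $\psi^{(i)}$, with $O_0=(-2^i,2^i)$. Outside $O_0$ all relevant differences $y-y_k$ share one sign, so (5.3) applies directly. Inside $O_0$ we use (5.6), and (5.3) for the at most two nodes of $O_0$ that are not in $K(O_0)$. This gives

$$
\|I_q\psi^{(i)}\|_{L^2_\rho}\le C|\psi^{(i)}|_{q,2}+C\sum_{j\ge0}\mathcal E(K(O_j)).
$$

Put $\theta=\frac12-\frac1p>0$ and $\kappa=1-\frac1r\in(0,1]$. Hölder's inequality gives $\rho(O_j)\le C2^{(i-j)\kappa}$ and $|\psi^{(i)}|_{q,2}\le C4^{-i\theta}|\psi|_{q,p}$. Together with (5.5) and $\min(a,b)\le\sqrt{ab}$, it also gives

$$
\mathcal E(K(O_j))\le C\min\big(4^{-i},2^{(i-j)\kappa}\big)^\theta|\psi|_{q,p}
\le C\,2^{-(i+\kappa j)\theta/2}\,|\psi|_{q,p}.
$$

Summing over $i$ and $j$ proves part 1 for $m=1$.

*Step 3: several parameters.* We argue by induction on $m$. Fix a value $s$ of the first parameter. By the induction hypothesis, the $L^2$ norm of $I_q\psi(s,\cdot)$ in the other parameters is at most $C$ times the weighted nodal $\ell^p$ norm of $I_{q_1}\psi(s,\cdot)$. Whatever the nodes and weights, this $\ell^p$ space is isometric to a subspace of the fixed UMD space $L^p((0,1),\mathbb B)$. The one-parameter result for that space completes the induction.

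*Step 4: necessity.* Testing on functions of one parameter reduces part 2 to $m=1$. Let $S=\sup_qS_{q,\infty}$. Fix $M$ and $b_j$ as in Lemma 5.7, and let $\gamma$ be the left-hand side of (5.4), which we may assume positive. Call an interval $Q=(y_k,y_{k+M})$ *good* if

$$
\frac1{\rho(Q)}\int_Q\Big\|\sum_{j=1}^{M-1}b_jl_{k+j}\Big\|^2\rho\ \ge\ \frac\gamma2 .
$$

Let $\xi$ be a Lebesgue point of $\rho$ at which $\rho(\xi)>0$ and Theorem 3.6 holds. The Lagrange polynomial of the node $\xi_j$ is $\mathcal K_N(\cdot,\xi_j)/\mathcal K_N(\xi_j,\xi_j)$. Its value at $\xi_0+\Delta_Ns$ therefore tends to $\operatorname{sinc}(s-j)$, locally uniformly in $s$. Since $\Delta_N\to0$, the average above over $Q=(\xi_0,\xi_M)$ tends to $\gamma$.

Thus $\rho$-almost every point lies in a good interval for all large $N$. For some $N$, the good intervals cover a set of $\rho$-measure at least $1/2$. Taking every other interval of a minimal subcover, we find disjoint good intervals $Q_1,Q_2,\dots$ of total measure at least $1/4$.

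Let $\psi_i$ take the values $b_1,\dots,b_{M-1}$ at the nodes inside $Q_i$, and zero at all other nodes. For a choice of signs $e$ put $\psi_e=\sum_ie_i\psi_i$, so that $|\psi_e|_{q,\infty}\le1$. Since $I_q\psi_i=\mathbb E_e[e_iI_q\psi_e]$, Jensen's inequality gives

$$
S^2\ge\mathbb E_e\int\|I_q\psi_e\|^2\rho\ge\sum_i\int_{Q_i}\|I_q\psi_i\|^2\rho\ge\frac\gamma8 .
$$

Lemma 5.7 now shows that $\mathbb B$ is UMD. ∎

**Remark 5.8 (Analytic data).** The collocation term in the total error bound of [5] is estimated by repeating the argument of [6] with values in $\mathbb V$. That argument uses a $q$-independent bound for $I_q$ on an exponentially weighted space of continuous functions. As $\mathbb V$ is not reflexive, Theorem 5.5 shows that no such bound exists.

Theorem 5.1 provides a substitute. Gauss rules do not overestimate even moments, so in each parameter $\sum_k\lambda_ke^{\eta|y_k|}\le2\int\cosh(\eta y)\rho(y)\,dy$. For sub-Gaussian product densities, the norm of $I_q$ on the weighted space is therefore at most $C\Lambda_q$. The loss is only logarithmic, while the rates in [5] are exponential or root-exponential.

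### 5.3. The endpoints $r=1$ and $p=2$

The sum in Step 2 above diverges if $r=1$ or $p=2$. The next result shows that the statement itself fails there. Throughout this subsection $m=1$ and $\Gamma=[0,1]$.

**Theorem 5.9 (Characterisation of Hilbert spaces).** *Let $\mathbb A\hookrightarrow\mathbb B$, and suppose that one of the following holds:*

- *(a) $\sup_qS_{q,\infty}(\rho;\mathbb A,\mathbb B)<\infty$ for each density $\rho$;*
- *(b) $\sup_qS_{q,2}(\rho;\mathbb A,\mathbb B)<\infty$ for each bounded density $\rho$.*

*Then there is $S$ such that all finite families in $\mathbb A$ satisfy*

$$
\mathbb E_e\Big\|\sum_ie_ib_i\Big\|_{\mathbb B}^2\le S^2\sum_i\|b_i\|_{\mathbb A}^2,
\qquad
\sum_i\|b_i\|_{\mathbb B}^2\le S^2\,\mathbb E_e\Big\|\sum_ie_ib_i\Big\|_{\mathbb A}^2 .
\tag{5.7}
$$

*For $\mathbb A=\mathbb B$, each of (a) and (b) holds if and only if $\mathbb B$ is isomorphic to a Hilbert space.*

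The bounds in (a) and (b) may depend on the density. To make them uniform, we show that a miniature copy of one density, placed beside another, passes on its instability. The proof is in Appendix B.

**Lemma 5.10 (Localisation).** *Let $0<a<1$. Let $\rho_{\rm out}$ be a density supported on $[a,1]$ and bounded below there by a positive constant, and let $\rho_{\rm in}$ be a density on $[0,1]$. For $\delta=\delta(\varepsilon)\in[\varepsilon^2,\frac12]$ put*

$$
\rho^\varepsilon=(1-\delta)\rho_{\rm out}+\delta\varepsilon^{-1}\rho_{\rm in}(\cdot/\varepsilon).
$$

*Then, for every $q_0\ge0$, $p\in[2,\infty]$ and $\mathbb A\hookrightarrow\mathbb B$,*

$$
\liminf_{\varepsilon\to0}\ \delta^{\frac1p-\frac12}\sup_qS_{q,p}(\rho^\varepsilon)\ \ge\ S_{q_0,p}(\rho_{\rm in}).
$$

*Proof of Theorem 5.9.*

*Step 1: the matrices (5.2) are uniformly bounded.* In case (a), let $p=\infty$ and let $\mathcal D$ be the set of all densities on $[0,1]$. In case (b), let $p=2$ and let $\mathcal D$ be the set of densities bounded by $2$. With the $L^1$ metric, $\mathcal D$ is complete. It is covered by the closed sets $\{\rho:\sup_qS_{q,p}(\rho)\le j\}$, $j\in\mathbb N$. By Baire's theorem, one of them contains a ball of $\mathcal D$.

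We may take the centre of this ball to be a density $\rho_{\rm out}$ as in Lemma 5.10. Indeed, any $\rho\in\mathcal D$ is approximated in $\mathcal D$ by $((1-t)\rho+c)1_{[a,1]}$, where first $t$ and then $a$ are small, and $c\approx t$ normalises the mass.

Take $\delta$ small and fixed in case (a), and $\delta=\varepsilon^2$ in case (b). For every bounded $\rho_{\rm in}$, the density $\rho^\varepsilon$ lies in the ball when $\varepsilon$ is small. Lemma 5.10 then gives $S:=\sup_qS^*_{q,p}<\infty$. By Lemma 5.3 in case (a), and by (4.2) in case (b), every matrix $U$ of the form (5.2) has norm at most $S$ from $\ell^2(\mathbb A)$ to $\ell^2(\mathbb B)$.

*Step 2: so are their transposes.* Given a configuration, form a new one whose nodes are the $z_j$ and whose atoms are the $y_k$ together with two distant points $\pm R$. In the new matrix, the entry for the atom $y_k$ and the node $z_j$ is

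$$
-U_{jk}\Big(\frac{R^2-z_j^2}{R^2-y_k^2}\Big)^{1/2}.
$$

Letting $R\to\infty$ shows that $U^{\mathsf T}$ also has norm at most $S$.

*Step 3: the Haar matrix is a limit of such matrices.* Fix $M$ and $0<t<\frac12$. To a word $\mathbf a\in\{\pm1\}^h$, $0\le h\le M$, assign the point $\zeta(\mathbf a)=\sum_{i\le h}\mathbf a_it^i$. The $2^M$ points of the words $e$ of length $M$ are our atoms, and the $2^M-1$ points of the shorter words are our nodes. They interlace, because each node separates the two subtrees below it.

We compute $A_e$ as $t\to0$. For each $h<M$, the prefix of $e$ of length $h$ is a node at distance $t^{h+1}(1+O(t))$ from $\zeta(e)$. The words that first differ from $e$ at position $h+1$ are at distance $2t^{h+1}(1+O(t))$, and they include exactly one more atom than nodes. Each $h$ therefore contributes a factor $\frac12+O(t)$, and $A_e\to2^{-M}$.

Let $\mathbf a$ have length $h<M$. Its column in $U$ is the unit vector in the direction of $\big(\sqrt{A_e}\,t^{h+1}/(\zeta(e)-\zeta(\mathbf a))\big)_e$. Hence $U\to U^0$, where

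$$
U^0_{e,\mathbf a}=
\begin{cases}
2^{-(M-h)/2}e_{h+1}&\text{if }\mathbf a\text{ is a prefix of }e,\\
0&\text{otherwise.}
\end{cases}
$$

The columns of $U^0$ are orthonormal, and both $U^0$ and its transpose have norm at most $S$.

*Step 4: conclusion.* Given $b_1,\dots,b_M\in\mathbb A$, put $X_{\mathbf a}=2^{-h/2}b_{h+1}$ for $\mathbf a$ of length $h$. In either norm, $\sum_{\mathbf a}\|X_{\mathbf a}\|^2=\sum_i\|b_i\|^2$. Moreover $(U^0X)_e=2^{-M/2}\sum_ie_ib_i$ and $X=(U^0)^{\mathsf T}U^0X$. These identities give (5.7).

The last assertion follows from Theorem 3.5 in one direction, and from (1.2) in the other. ∎

Theorems 5.5 and 5.9, together with the monotonicity in $p$, settle every pair of exponents.

**Corollary 5.11 (Classification).** *Let $r\in[1,\infty]$ and $p\in[2,\infty]$. Consider the Banach spaces $\mathbb B$ such that $\sup_qS_{q,p}(\rho;\mathbb B)<\infty$ for each density $\rho\in L^r(0,1)$. If $r>1$ and $p>2$, these are exactly the UMD spaces. Otherwise they are exactly the spaces isomorphic to a Hilbert space.*

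## 6. Error estimates for neural fields

### 6.1. Total error

We return to (1.1). Let $E_q(u,\mathbb B)$ be the distance in $C(\Gamma,\mathbb B)$ from $u$ to the $\mathbb B$-valued polynomials of degree at most $q_i$ in the $i$th parameter.

**Theorem 6.1 (Total error for continuous data).** *Assume Hypotheses 3.1 and 3.2.*

1. *If $\sup_{n,y}\|P_nW(y)\|<\infty$, then*
$$
\|u-u_{n,q}\|_{L^2_\rho(\Gamma,\mathbb V)}\le C\Lambda_q\big(\|u-P_nu\|_{C(\Gamma,\mathbb V)}+E_q(u,\mathbb V)\big).
$$

2. *Assume also Hypothesis 3.3, and that each $\rho_i$ lies in $L^r$ for some $r>1$. Suppose that $\varepsilon_n=\|\mathrm{id}-P_n\|_{BL(C^\alpha(D),C^\beta(D))}\to0$ for some $\beta\in(0,\alpha)$. Then*
$$
\|u-u_{n,q}\|_{L^2_\rho(\Gamma,\mathbb V)}\le C\big(\varepsilon_n+E_q(u,C^\beta(D\times J))\big).
$$
*The right-hand side tends to zero as $n,q_1,\dots,q_m\to\infty$, with no relation required between them.*

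*Proof.* For every polynomial $\varphi$ of degree at most $q$,

$$
u-u_{n,q}=(u-\varphi)-I_q(u-\varphi)+I_q(u-u_n).
\tag{6.1}
$$

As in [4, 5], subtracting the equations for $P_nu$ and $u_n$ gives, for each $y$,

$$
(u-u_n)(t)=(\mathrm{id}-P_n)u(t)+\int_0^te^{s-t}P_nW\big[F(u(s))-F(u_n(s))\big]\,ds .
\tag{6.2}
$$

*Step 1: part 1.* Grönwall's inequality in (6.2) gives $\|u-u_n\|_{\mathbb V}\le C\|u-P_nu\|_{\mathbb V}$, uniformly in $y$. We insert this in (6.1) and apply Theorem 5.1.

*Step 2: stability on Hölder functions.* Let $\Pi$ be a cube containing $D\times J$, and let $s>2(d+1)/\beta$. Then

$$
C^\beta(\Pi)\hookrightarrow W^{\beta/2,s}(\Pi)\hookrightarrow C(\Pi).
$$

The fractional Sobolev space in the middle is isomorphic to a closed subspace of an $L^s$ space, so it is UMD. Each nodal value in $C^\beta(D\times J)$ extends to $\Pi$ with the same Hölder norm. Applying Theorem 5.5 to the extensions and restricting back to $D\times J$, we find

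$$
\sup_qS_{q,\infty}\big(\rho;C^\beta(D\times J),\mathbb V\big)<\infty .
\tag{6.3}
$$

*Step 3: Hölder bounds.* By Hypothesis 3.3, $W(y)$ maps $\mathbb X$ to $C^\alpha(D)$ with uniformly bounded norm. Variation of constants bounds $u(t,y)$ in $C^\alpha(D)$, and the equation then bounds $u'(t,y)$ in the same space. Hence $u$ is bounded from $\Gamma$ to $C^\alpha(D\times J)$. It is continuous into $\mathbb V$, so by interpolation it is continuous into $C^\beta(D\times J)$. Weierstrass' theorem gives $E_q(u,C^\beta(D\times J))\to0$.

The operators $P_nW(y)\colon\mathbb X\to C^\beta(D)$ are uniformly bounded. Thus (6.2) and Grönwall's inequality yield $\|(u-u_n)(t)\|_{C^\beta(D)}\le C\varepsilon_n$. Differentiating (6.2) yields $\|(u-u_n)'(t)\|_{\mathbb X}\le C\varepsilon_n$. Therefore $\|u-u_n\|_{C^\beta(D\times J)}\le C\varepsilon_n$, uniformly in $y$. Part 2 follows from (6.1) and (6.3). ∎

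### 6.2. Divergence

In part 2 of Theorem 6.1, neither the Hölder regularity nor the condition $r>1$ can be removed. The following result concerns $I_qu$. This is the limit of $u_{n,q}$ as $n\to\infty$ whenever the spatial scheme converges, so spatial refinement does not cure the divergence.

**Theorem 6.2 (Divergence of the scheme).** *Let $\Gamma=[0,1]$, and fix deterministic $w$, $f$ and $v$ as in Hypothesis 3.2.*

1. *For every density there is a forcing $g\in C(\Gamma,\mathbb V)$ such that $\sup_q\|u-I_qu\|_{L^2_\rho(\Gamma,\mathbb V)}=\infty$.*
2. *Let $\alpha\in(0,1]$ with $\alpha<d/2$, and let $w$ and $v$ satisfy Hypothesis 3.3. Then the same conclusion holds for some density and some forcing that satisfies Hypotheses 3.2 and 3.3.*

*Proof.* Take $\mathbb A=\mathbb X$ in part 1 and $\mathbb A=C^\alpha(D)$ in part 2. We first show that $\sup_qS_{q,\infty}(\rho;\mathbb A,\mathbb X)=\infty$. In part 1 this holds for every density, by Theorem 5.5, because $\mathbb X$ is not reflexive.

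In part 2, choose $M\ge ch^{-d}$ disjoint balls in $D$ with small radius $h$ and centres $x_i$, and put $b_i(x)=(h-|x-x_i|)_+^\alpha$. All sums $\sum_ie_ib_i$ have $C^\alpha$ norm at most $3$, whereas

$$
\sum_i\|b_i\|_{\mathbb X}^2\ge ch^{2\alpha-d}\to\infty\qquad\text{as }h\to0 .
$$

So (5.7) fails, and Theorem 5.9 provides a suitable density.

In both parts, the uniform boundedness principle gives $\psi\in C(\Gamma,\mathbb A)$ such that $I_q\psi$ is unbounded in $L^2_\rho(\Gamma,\mathbb X)$. The function $u(t,y)=v+t\psi(y)$ solves (1.1) with $g=\psi+u-WF(u)$, and this forcing has the stated regularity. ∎

The instability concerns the interpolant and does not affect its mean. The mean of $I_q\psi$ is $\sum_k\lambda_k\psi(y_k)$, whose norm is at most $|\psi|_{q,\infty}$ in every Banach space.

### 6.3. Checking the hypothesis on the projectors

**Example 6.3 (Finite-Element collocation).** Let $P_n$ be piecewise linear interpolation on a uniform mesh of $D=[-1,1]$. The function $z-P_nz$ has supremum norm at most $Cn^{-\alpha}\|z\|_{C^\alpha}$ and $C^\alpha$ norm at most $C\|z\|_{C^\alpha}$. Interpolating between these bounds gives $\varepsilon_n\le Cn^{\beta-\alpha}$.

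**Example 6.4 (Spectral collocation).** Let $P_n$ be Chebyshev interpolation of degree $n\ge2$ on $[-1,1]$, for which $\|P_n\|$ is unbounded. Jackson's theorem gives $\|z-P_nz\|_{\mathbb X}\le Cn^{-\alpha}\log n\,\|z\|_{C^\alpha}$. By Markov's inequality, the $C^\beta$ norm of a polynomial of degree $k$ is at most $Ck^{2\beta}$ times its supremum norm. Applying both facts to

$$
z-P_nz=\sum_{j\ge0}(P_{2^{j+1}n}-P_{2^jn})z
$$

gives $\varepsilon_n\le Cn^{2\beta-\alpha}\log n$ for $\beta<\alpha/2$. Part 2 of Theorem 6.1 therefore applies for every $\alpha\in(0,1]$.

## 7. Conclusions

Leaving Hilbert space costs stochastic collocation at most one Chebyshev Lebesgue constant per parameter. In the supremum norm some unbounded loss occurs for every density with an exponential moment. If the density also lies in $L^r$ with $r>1$, the loss on bounded functions disappears exactly in UMD spaces. For neural fields with bounded parameters, this means that any positive Hölder exponent in space restores convergence, provided the projectors converge in a Hölder norm. For merely integrable densities, only Hilbert spaces and their isomorphic copies are always stable.

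Two questions remain open. We have not located the threshold between $L^1$ and $L^r$ at which the UMD property ceases to suffice. We have also treated only full tensor grids, and have not tracked how the constant in Theorem 5.5 depends on $m$. That dependence would matter for sparse grids with many parameters.

## Appendix A. Proof of Lemma 5.7

Step 2 below is a standard Calderón–Zygmund argument, compare [13].

*Step 1: a local bound for $\mathcal H$.* We have $\operatorname{sinc}(s-j)=(-1)^j\sin(\pi s)/(\pi(s-j))$, and the signs can be absorbed into the $b_j$. If $i$ is an integer and $|s-i-\frac12|\le\frac14$, then $\sin^2\pi s\ge\frac12$ and

$$
\sum_j\Big|\frac1{s-j}-\frac1{i+\frac12-j}\Big|\le C .
$$

Hence (5.4) implies

$$
\frac1M\sum_{i=0}^{M-1}\Big\|\sum_j\frac{b_j}{i+\frac12-j}\Big\|^2\le C\max_j\|b_j\|^2 .
$$

Take $b_j=\varphi(j/M)$ with $\varphi\in C_c^\infty((0,1),\mathbb B)$. The inner sum is the midpoint rule, with step $1/M$, for

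$$
\mathcal H\varphi(y)=\int_0^\infty\frac{\varphi(y-t)-\varphi(y+t)}t\,dt,\qquad y=\frac{i+\frac12}M .
$$

The quadrature error tends to zero uniformly in $y$. We let $M\to\infty$, rescale, and approximate step functions by smooth functions with values in the same finite-dimensional subspace. This gives

$$
\int_Q\|\mathcal H\varphi\|^2\le C|Q|\,\|\varphi\|_\infty^2
\tag{A.1}
$$

for every interval $Q$ and every step function $\varphi$ supported in $Q$.

*Step 2: boundedness on $L^{3/2}$.* Let $\varphi$ be a compactly supported dyadic step function. For $k\in\mathbb Z$, let $\mathcal Q_k$ be the family of maximal dyadic intervals on which the mean of $\|\varphi\|$ exceeds $2^k$. Define $\varphi_k$ by replacing $\varphi$ with its mean on each interval of $\mathcal Q_k$.

Then $\|\varphi_k\|_\infty\le2^{k+1}$, we have $\varphi_k=\varphi$ for large $k$, and $\varphi_k\to0$ in $L^2$ as $k\to-\infty$. Thus

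$$
\varphi=\sum_k\sum_{Q\in\mathcal Q_k}a_{k,Q},\qquad a_{k,Q}=1_Q(\varphi_{k+1}-\varphi_k),
$$

with convergence in $L^2$ and with all values in one finite-dimensional subspace. Each $a_{k,Q}$ has mean zero and is bounded by $6\cdot2^k$.

Let $\chi\ge0$ be bounded with compact support, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. On $3Q$ we use (A.1) and the Cauchy–Schwarz inequality. Outside $3Q$, the vanishing mean gives $\|\mathcal Ha_{k,Q}(y)\|\le C2^k|Q|^2/\operatorname{dist}(y,Q)^2$. Together these yield

$$
\int\|\mathcal Ha_{k,Q}\|\,\chi\le C2^k|Q|\inf_Q(\mathcal M\chi^2)^{1/2}.
$$

Since $\sum_k\sum_{Q\in\mathcal Q_k}2^k1_Q\le C\mathcal M\|\varphi\|$, we conclude that

$$
\int\|\mathcal H\varphi\|\,\chi\le C\int\mathcal M\|\varphi\|\,(\mathcal M\chi^2)^{1/2}\le C\|\varphi\|_{L^{3/2}}\|\chi\|_{L^3}.
$$

So $\mathcal H$ is bounded on $L^{3/2}(\mathbb R,\mathbb B)$, and Theorem 3.4 applies. ∎

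## Appendix B. Proof of Lemma 5.10

Put $N=q_0+1$, and let $\varepsilon<a$ be small. Constants below do not depend on $\varepsilon$, $\delta$ or $j$. Let $\pi_k$ and $p_j$ be the orthonormal polynomials of $\rho_{\rm in}$ and $\rho^\varepsilon$, respectively. Set

$$
\chi_k=\delta^{-1/2}\pi_k(\cdot/\varepsilon)1_{[0,\varepsilon]},\qquad
\tilde p_j(s)=\delta^{1/2}p_j(\varepsilon s),\qquad
c_{jk}=\int p_j\chi_k\,\rho^\varepsilon=\int_0^1\tilde p_j\pi_k\,\rho_{\rm in}.
$$

The $\chi_k$ are unit vectors in $L^2_{\rho^\varepsilon}$. We look for a degree $j$ at which $\tilde p_j$ is nearly a multiple of $\pi_N$.

Define $R>1$ by $R+R^{-1}=2(1+a)/(1-a)$. Let $\Theta_j$ be the Chebyshev polynomial of degree $j$ for $[a,1]$, normalised by $\Theta_j(0)=1$. Then $|\Theta_j|\le2R^{-j}$ on $[a,1]$. Its zeros lie in $[a,1]$, so $1-j\varepsilon/a\le\Theta_j\le1$ on $[0,\varepsilon]$. Put

$$
G_j=\delta^{1/2}R^j,\qquad L=\lceil(N+2)\log_R(1/\varepsilon)\rceil,
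\qquad\text{so that}\qquad G_{L+1}\ge\varepsilon^{-N-1}.
$$

*Step 1: a bound that is small for large $j$.* For $k\le N$ and $j\le L+1$, we claim that

$$
|c_{jk}|\le\inf_{\deg P<j}\|\chi_k-P\|_{L^2_{\rho^\varepsilon}}\le C\big(\varepsilon^{-k}/G_j+\varepsilon L\big).
\tag{B.1}
$$

The first inequality follows from orthogonality. For the second, take $P=\delta^{-1/2}\pi_k(\cdot/\varepsilon)\Theta_{j-1-k}$ if $j>N$. If $j\le N$, take $P=0$ and use $G_j\le R^N$.

*Step 2: a bound that is small for small $j$.* Let $j\le L$. The lower bound on $\rho_{\rm out}$ gives $\|p_j\|_{L^2(a,1)}\le C$. Expanding in Legendre polynomials then gives $|p_j|\le CL$ on $[a,1]$. By Bernstein's lemma on the growth of polynomials off an interval,

$$
|p_j(z)|\le CL(R+C|z|)^j\le CLR^j\qquad\text{for complex }|z|\le1/L .
$$

By Cauchy's estimates, the coefficient of $s^i$ in $\tilde p_j$ has modulus at most $CLG_j(\varepsilon L)^i$. Since $\pi_N$ is orthogonal to the powers below $N$,

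$$
|c_{jN}|\le CLG_j(\varepsilon L)^N .
\tag{B.2}
$$

*Step 3: choice of the degree.* The distance bound in (B.1), with $k=N$ and $j=L+1$, shows that $\sum_{j\le L}c_{jN}^2\to1$. For small $\varepsilon$ there is thus a degree $j=j(\varepsilon)\le L$ with $|c_{jN}|\ge1/L$. For this $j$, (B.1) and (B.2) give

$$
C^{-1}L^{-N-2}\le\varepsilon^NG_j\le CL .
\tag{B.3}
$$

In particular $j>N$.

By (B.1) and (B.3), $|c_{jk}|\le C\varepsilon L^{N+2}$ for $k<N$. By Step 2 and (B.3), the terms of degree greater than $N$ in $\tilde p_j$ sum to $O(\varepsilon L^{N+3})$ on the complex disc $|s|\le2$. Expanding the remaining terms in $\pi_0,\dots,\pi_N$, we obtain

$$
\tilde p_j(s)/c_{jN}=\pi_N(s)+O(\varepsilon L^{N+4}),\qquad|s|\le2 .
$$

The error tends to zero, because $L=O(\log(1/\varepsilon))$.

*Step 4: nodes and weights.* Let $s_k$, $l_k$ and $\lambda_k$ be the $N$ Gauss nodes, Lagrange polynomials and weights of $\rho_{\rm in}$. By Hurwitz's theorem, $p_j$ has zeros $\varepsilon s_k^\varepsilon$ with $s_k^\varepsilon\to s_k$. Their Lagrange polynomials in the $j$-point Gauss rule of $\rho^\varepsilon$ satisfy

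$$
l_k^\varepsilon(\varepsilon s)=\frac{\tilde p_j(s)}{\tilde p_j'(s_k^\varepsilon)(s-s_k^\varepsilon)}\to l_k(s).
$$

The convergence is uniform on $|s|=2$, and hence on $[0,1]$ by the maximum principle.

To bound their weights, take $P=l_k(\cdot/\varepsilon)\Theta_{j-N}$, which has degree $j-1$. By (B.3), $|P|\le C\delta^{1/2}\varepsilon L^{N+2}$ on $[a,1]$. Exactness of the Gauss rule gives

$$
\lambda_k^\varepsilon\,P(\varepsilon s_k^\varepsilon)^2\le\int P^2\rho^\varepsilon\le\delta(\lambda_k+o(1)).
$$

Since $P(\varepsilon s_k^\varepsilon)\to1$, it follows that $\lambda^\varepsilon_k\le\delta(\lambda_k+o(1))$.

Finally, let $\psi$ be any $\mathbb A$-valued function. Let $\psi^\varepsilon$ equal $\psi(s_k)$ at $\varepsilon s_k^\varepsilon$, and zero at the other zeros of $p_j$. Then

$$
\|I_{j-1}\psi^\varepsilon\|_{L^2_{\rho^\varepsilon}}\ge\delta^{1/2}\big(\|I_{q_0}\psi\|_{L^2_{\rho_{\rm in}}}-o(1)\big),
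\qquad
|\psi^\varepsilon|_{j-1,p}\le\delta^{1/p}\big(|\psi|_{q_0,p}+o(1)\big).
$$

Dividing these estimates and taking the supremum over $\psi$ proves the lemma. ∎
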